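# Exact convergence rates of penalty methods under second-order sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the solutions of quadratic penalty subproblems approach a local solution of a nonlinear program when no constraint qualification is imposed. We assume Lipschitz-continuous second derivatives and the second-order sufficient condition in Fritz John form, and the subproblems are solved globally in a small ball around the solution. For equality constraints, only four things can happen as the penalty parameter $c$ grows: the error is of exact order $c^{-1/3}$, $c^{-1/2}$ or $c^{-2/3}$, or it is $O(1/c)$. Explicit tests on the first two derivatives at the solution tell which case occurs. With inequality constraints there is a fifth case. There these derivatives guarantee only $O(c^{-1/2})$, and examples realize every rational exponent between $1/2$ and $1$. This yields a condition on the first two derivatives that is necessary and sufficient for them to guarantee the classical $O(1/c)$ estimate. The classification extends to all powers $q>1$ of the Euclidean residual if the objective gradient is nonzero at the solution. A version with three cases holds for the logarithmic barrier under the Mangasarian–Fromovitz condition and strict complementarity. We also show that penalty solutions need not be locally unique under linear independence and second-order sufficiency, which answers a question of Izmailov and Solodov.

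**Keywords** Quadratic penalty · Power penalty · Logarithmic barrier · Convergence rate · Degenerate constraints · Second-order sufficient optimality conditions

**Mathematics Subject Classification** 90C30 · 90C31 · 65K05

## 1 Introduction

The idea of replacing constraints by a term that charges for their violation goes back to Courant [7], and it was developed systematically in [9]. Consider the problem

$$\text{minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0, \tag{1.1}$$

with smooth $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$. For an exponent $q>1$ and a parameter $c>0$, set

$$\Psi(x)=(h(x),\ \max\{0,\ g(x)\}),\qquad \varphi_c(x)=f(x)+c\|\Psi(x)\|^q, \tag{1.2}$$

where the norm is Euclidean. If $\bar x$ is a strict local solution of (1.1) and $\delta>0$ is small, then global solutions $x_c$ of the subproblem

$$\text{minimize } \varphi_c(x)\ \text{ subject to }\ \|x-\bar x\|\le\delta \tag{1.3}$$

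tend to $\bar x$ as $c\to+\infty$. They come with the multiplier estimates

$$\lambda_c=qc\|\Psi(x_c)\|^{q-2}\Psi(x_c), \tag{1.4}$$

understood as $0$ when $\Psi(x_c)=0$. In this introduction we take $q=2$, the quadratic penalty.

The classical estimates are

$$x_c-\bar x=O(1/c),\qquad \lambda_c-\bar\lambda=O(1/c), \tag{1.5}$$

where $\bar\lambda$ is a Lagrange multiplier. They were established in [4, 13] under the linear independence constraint qualification (LICQ) and second-order sufficiency, with strict complementarity needed to cover inequalities. Izmailov and Solodov [12] removed strict complementarity and replaced LICQ by uniqueness of the multiplier, known as the strict Mangasarian–Fromovitz constraint qualification (SMFCQ). For nonunique multipliers, Avakov, Arutyunov and Izmailov [3] proved $x_c-\bar x=O(c^{-1/2})$ under second-order sufficiency. They also showed that this bound can be attained under the Mangasarian–Fromovitz constraint qualification (MFCQ).

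These results are upper bounds for classes of problems. They do not tell at what rate the method converges on a given problem, which rates are possible, or what (1.5) really requires. We address these questions under second-order sufficiency, without assuming even that multipliers exist.

The answer is simplest for equality constraints. If multipliers exist, let $\hat\lambda$ be the one of least norm, let $H$ be the Hessian of the Lagrangian at $(\bar x,\hat\lambda)$, and let $w$ solve $h'(\bar x)w=\hat\lambda$. For problems with Lipschitz-continuous second derivatives, exactly one of the following occurs.

- There are no multipliers. Then $\|x_c-\bar x\|$ is of exact order $c^{-1/3}$.
- $H$ is not positive semidefinite on $\ker h'(\bar x)$. Then the exact order is $c^{-1/2}$.
- $H$ is positive semidefinite on $\ker h'(\bar x)$, and some $\xi$ in this kernel has $\langle H\xi,\xi\rangle=0$ and $\langle Hw,\xi\rangle\ne0$. Then the exact order is $c^{-2/3}$.
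- In all other cases, (1.5) holds with $\bar\lambda=\hat\lambda$.

The exponent $2/3$ arises as follows. In the third case, a step of length $\tau$ along $\pm\xi$ gains an amount of order $\tau/c$ and costs an amount of order $c\tau^4$. The two balance when $\tau$ is of order $c^{-2/3}$.

With inequality constraints, the same four cases are described by polyhedral versions of these tests, and a fifth case appears. In it, the best estimate implied by the first two derivatives is $O(c^{-1/2})$, and higher derivatives can produce other exponents. The five cases are exhaustive (Theorem 3.1). Hence we can characterize the first and second derivatives that guarantee (1.5) (Corollary 3.1).

Our smoothness assumption is stronger than the one in [12], where non-Euclidean norms are also allowed. It cannot be weakened to Hölder continuity of second derivatives (Example 5.3).

Several ingredients come from earlier work. The upper bounds with exponents $1/3$ and $1/2$ follow from standard growth conditions; estimates of this kind are the subject of [3], and we do not claim them as new. Selection of a particular multiplier by a penalty is well known for convex problems [2], and the least-norm multiplier is linked to a linearized penalty problem in [5]. Our condition (C2) is the strengthened second-order condition of directional sensitivity analysis [1, 15], [6, Chapter 4], written for the right-hand side perturbation along $\hat\lambda$. Unlike [3, 12], we do not apply sensitivity theorems, because the perturbation $\Psi(x_c)$ is itself unknown, and its deviation from the ray through $\hat\lambda$ decides the rate. The recent papers [10, 17] estimate the progress of penalty algorithms in terms of iterations, which is a different question.

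Section 2 collects the tools and defines the five types of problems. Section 3 proves the classification. Section 4 treats stationary points and local solutions of the subproblems, identifies the leading term of the error, and covers the logarithmic barrier. Section 5 contains examples, including one that settles the uniqueness question raised in [12, Section 6]. Section 6 lists what remains open.

We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. The letters $\kappa$ and $K$ denote positive constants that do not depend on $c$ and may change from line to line. For a closed convex cone $S$, we denote its polar by $S^\circ$ and the projection onto it by $\pi_S$.

## 2 Preliminaries

Throughout, $\bar x$ is feasible in (1.1), and $f$, $h$, $g$ have Lipschitz-continuous second derivatives near $\bar x$. Their values and first two derivatives at $\bar x$ will be called the *second-order data*.

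Inequalities inactive at $\bar x$ do not affect $\varphi_c$ near $\bar x$, so we discard them. We also shift variables and values so that $\bar x=0$ and $f(0)=0$. Set $G=(h,g)$, so that $G(0)=0$, and let

$$Q=\mathbb R^l\times\mathbb R^m_+,\qquad A=G'(0),\qquad B(x)=\tfrac12G''(0)[x,x].$$

Then $G(x)=Ax+B(x)+O(\|x\|^3)$ and $\Psi(x)=\pi_Q(G(x))$. Consequently,

$$G(x)-\Psi(x)\in Q^\circ,\qquad \langle\Psi(x),\,G(x)-\Psi(x)\rangle=0,\qquad \|\Psi(x)\|=\operatorname{dist}(G(x),Q^\circ). \tag{2.1}$$

Let $L(x,\lambda)=f(x)+\langle\lambda,G(x)\rangle$, and let $H(\lambda)$ be the Hessian of $L(\cdot,\lambda)$ at $0$. The multiplier set and the critical cone are

$$\mathcal M=\{\lambda\in Q\mid f'(0)+A^\top\lambda=0\},\qquad C=\{\xi\mid A\xi\in Q^\circ,\ \langle f'(0),\xi\rangle\le0\}.$$

The *second-order sufficient condition* (SOSC) requires that for each $\xi\in C\setminus\{0\}$ there exist $(\lambda_0,\lambda)\in\mathbb R_+\times Q$ with

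$$\lambda_0f'(0)+A^\top\lambda=0,\qquad \lambda_0\langle f''(0)\xi,\xi\rangle+2\langle\lambda,B(\xi)\rangle>0. \tag{2.2}$$

If $\mathcal M\ne\emptyset$, one can take $\lambda_0=1$, by adding a small multiple of $(1,\lambda')$ with $\lambda'\in\mathcal M$ and normalizing. The next lemma is standard (see [6, Chapter 3]).

**Lemma 2.1** *Under SOSC, there exist $\delta,\gamma>0$ such that $\gamma\|x\|^2\le\max\{0,f(x)\}+\|\Psi(x)\|$ whenever $\|x\|\le\delta$. If $\mathcal M\ne\emptyset$, they can be chosen so that also $\gamma\|x\|^2\le f(x)+\nu\|\Psi(x)\|$ on this ball, for some $\nu>0$.*

**Proof** If the first claim fails, there are nonzero $x^k\to0$ with $\max\{0,f(x^k)\}+\|\Psi(x^k)\|=o(\|x^k\|^2)$. We may assume that $x^k/\|x^k\|\to\xi$, and then $\xi\in C$. For $(\lambda_0,\lambda)$ from (2.2), Taylor's formula and (2.1) give

$$\kappa\|x^k\|^2\le\lambda_0f(x^k)+\langle\lambda,G(x^k)\rangle\le\lambda_0f(x^k)+\|\lambda\|\,\|\Psi(x^k)\|$$

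for large $k$, a contradiction. If the second claim fails, take $x^k\to0$ with $f(x^k)+k\|\Psi(x^k)\|<\|x^k\|^2/k$. Again $\xi\in C$, and the same inequalities with $\lambda_0=1$ give a contradiction. □

**Remark 2.1** Without SOSC, the second-order data do not even guarantee local optimality. Suppose that (2.2) has no solution for a unit vector $\xi\in C$. By the Farkas lemma, there is $v$ with

$$\langle f'(0),v\rangle+\tfrac12\langle f''(0)\xi,\xi\rangle\le0,\qquad Av+B(\xi)\in Q^\circ.$$

Replace $(f,G)$ by its quadratic Taylor polynomial, and let $\rho(\tau)$ collect its terms of degree at least three along the curve $\tau\xi+\tau^2v$. Let $\tau(x)$ be the analytic solution of $\tau+\tau^2\langle\xi,v\rangle=\langle\xi,x\rangle$ with $\tau(0)=0$. Subtract $\rho(\tau(x))$ from $(f,G)$, and then subtract $\tau(x)^3$ from $f$. The second-order data are unchanged, but for small $\tau>0$ the curve is feasible and has negative objective values.

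From now on, $\delta$ is as in Lemma 2.1. Let $\|x\|\le\delta$ and $\varphi_c(x)\le0$. Then $\gamma\|x\|^2\le\|\Psi(x)\|$ and $c\|\Psi(x)\|^q\le-f(x)\le K\|x\|$, whence

$$x=O\big(c^{-1/(2q-1)}\big). \tag{2.3}$$

If $\mathcal M\ne\emptyset$, we also have $\gamma\|x\|^2+c\|\Psi(x)\|^q\le\nu\|\Psi(x)\|$, whence

$$\|x\|^2+\|\Psi(x)\|=O\big(c^{-1/(q-1)}\big). \tag{2.4}$$

Our upper estimates will not need global minimization. Call a family $\{x_c\}$, defined for large $c$, *admissible* if

$$\|x_c-\bar x\|\le\delta,\qquad \varphi_c(x_c)\le f(\bar x),\qquad \varphi_c'(x_c)=O\big(c^{-2/(q-1)}\big).$$

By (2.3), global solutions of (1.3) lie inside the ball for large $c$, so they form an admissible family. With $\lambda_c$ from (1.4), we always have $\lambda_c\in Q$ and $\varphi_c'(x_c)=f'(x_c)+G'(x_c)^\top\lambda_c$.

Suppose now that $\mathcal M\ne\emptyset$. Let $\hat\lambda$ be its element of least norm, put $H=H(\hat\lambda)$, and define

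$$\begin{aligned}N&=\{y\in Q^\circ\mid\langle\hat\lambda,y\rangle=0\}, & W&=\{w\mid Aw\in\hat\lambda+N\},\\ \mathcal F&=\{\lambda\in\mathcal M\mid\langle\lambda-\hat\lambda,\hat\lambda\rangle=0\}, & Z&=\{\xi\in C\mid\langle H\xi,\xi\rangle=0\}.\end{aligned}$$

Here $N$ is the normal cone to $Q$ at $\hat\lambda$, so $w\in W$ means that $\pi_Q(Aw)=\hat\lambda$. Since $\langle\lambda-\hat\lambda,\hat\lambda\rangle\ge0$ on $\mathcal M$, the set $\mathcal F$ is a face of $\mathcal M$ containing $\hat\lambda$.

**Lemma 2.2** *Let $\mathcal M\neq\emptyset$.*

(a) *If $\langle\lambda-\hat\lambda,y\rangle\le0$ for all $\lambda\in\mathcal F$, then $Av+\varepsilon y\in\hat\lambda+N$ for some $v$ and some $\varepsilon>0$.*

(b) *$C=\{\xi\mid A\xi\in N\}$, and $W=W_0+C$ for a nonempty compact set $W_0\subset W$.*

(c) *$\operatorname{dist}(x,\sigma W)\le K\operatorname{dist}(Ax,\sigma\hat\lambda+N)$ for all $x$ and all $\sigma>0$.*

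**Proof** The cone spanned by $\mathcal M-\hat\lambda$ is generated by finitely many vectors $\lambda^j-\hat\lambda$ with $\lambda^j\in\mathcal M$. For each $j$, either $\lambda^j\in\mathcal F$ or $\langle\lambda^j-\hat\lambda,\hat\lambda\rangle>0$. Hence $\langle\lambda^j-\hat\lambda,\varepsilon y-\hat\lambda\rangle\le0$ for all $j$ if $\varepsilon>0$ is small. Thus $\varepsilon y-\hat\lambda$ lies in the normal cone to $\mathcal M$ at $\hat\lambda$, which equals $N+\operatorname{im}A$. This proves (a).

Taking $y=0$ shows that $W\ne\emptyset$. If $A\xi\in Q^\circ$, then $\langle f'(0),\xi\rangle=-\langle\hat\lambda,A\xi\rangle\ge0$, which gives the formula for $C$. So $C$ is the recession cone of the polyhedron $W$, and (b) follows. For $\sigma=1$, (c) is Hoffman's error bound for linear systems [11]. The general case follows by scaling. □

The classification uses three conditions:

- **(C1)** $\langle H\xi,\xi\rangle\ge0$ for all $\xi\in C$.
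- **(C2)** For each $\xi\in C\setminus\{0\}$ there is $\lambda\in\mathcal F$ with $\langle H(\lambda)\xi,\xi\rangle>0$.
- **(C3)** $\langle Hw,\xi\rangle\ge0$ for all $w\in W$ and $\xi\in Z$.

Second-order data satisfying SOSC belong to exactly one of the following types.

| Type | Definition |
|---|---|
| I | $\mathcal M=\emptyset$ |
| II | $\mathcal M\ne\emptyset$, and (C1) fails |
| III | $\mathcal M\ne\emptyset$, (C1) and (C2) hold, and (C3) fails |
| IV | $\mathcal M\ne\emptyset$, and (C1), (C2), (C3) hold |
| V | $\mathcal M\ne\emptyset$, (C1) holds, and (C2) fails |

Under SMFCQ and SOSC, as assumed in [12], we have $\mathcal M=\{\hat\lambda\}$ and $Z=\{0\}$, so the type is IV.

Under (C1), each $\xi\in Z$ minimizes the quadratic form of $H$ on the convex cone $C$. Therefore

$$\langle H\zeta,\xi\rangle\ge0\qquad\forall\,\zeta\in C,\ \forall\,\xi\in Z. \tag{2.5}$$

## 3 Exact primal and dual convergence rates

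In this section we assume SOSC and that

$$q=2\quad\text{or}\quad f'(\bar x)\ne0. \tag{3.1}$$

Type I will be handled directly, so in the next three lemmas we let $\mathcal M\ne\emptyset$. By (3.1), $\hat\lambda\ne0$ unless $q=2$. Reading $\|\hat\lambda\|^{q-2}$ as $1$ when $q=2$, set

$$\sigma=\big(qc\|\hat\lambda\|^{q-2}\big)^{-1/(q-1)},\qquad \theta(u)=\frac{\|u\|^q}{q\|\hat\lambda\|^{q-2}},\qquad R(u)=\theta(u)-\theta(\hat\lambda)-\langle\hat\lambda,u-\hat\lambda\rangle .$$

Thus $\sigma\asymp c^{-1/(q-1)}$, and $\sigma=1/(2c)$ for the quadratic penalty. Moreover,

$$\varphi_c(x)=f(x)+\sigma\theta(\Psi(x)/\sigma),\qquad \lambda_c=\theta'(\Psi(x_c)/\sigma),\qquad \theta'(\hat\lambda)=\hat\lambda .$$

The function $\theta$ is strictly convex and continuously differentiable, and it has a continuous positive definite Hessian near $\hat\lambda$. Hence, for $u$ in any bounded set,

$$\|\theta'(u)-\hat\lambda\|^2\asymp\langle\theta'(u)-\hat\lambda,\,u-\hat\lambda\rangle\asymp R(u)\asymp\|u-\hat\lambda\|^2. \tag{3.2}$$

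With a point $x$ we associate

$$u=\Psi(x)/\sigma,\qquad s=\langle\hat\lambda,\,\Psi(x)-G(x)\rangle\ge0 .$$

Fix $\varepsilon_0>0$ smaller than all positive components of $\hat\lambda$. If $\|u-\hat\lambda\|\le\varepsilon_0$, then $\Psi_i(x)=G_i(x)$ whenever $\hat\lambda_i\ne0$, and so $s=0$. Finally, put $\omega_c=\sigma(\theta(\hat\lambda)-\|\hat\lambda\|^2)$.

**Lemma 3.1** *For $\|x\|\le\delta$ and $c>0$,*

$$\varphi_c(x)-\omega_c=L(x,\hat\lambda)+s+\sigma R(u)\ge L(x,\hat\lambda), \tag{3.3}$$

$$\operatorname{dist}(x,\sigma W)\le K\big(\sigma\|u-\hat\lambda\|+s+\|x\|^2\big), \tag{3.4}$$

$$\langle\lambda-\hat\lambda,G(x)\rangle\le\sigma\langle\lambda-\hat\lambda,u-\hat\lambda\rangle+s\qquad\forall\,\lambda\in\mathcal F. \tag{3.5}$$

*If $e(x)=\operatorname{dist}(G(x),\sigma\hat\lambda+N)$ is at most $\varepsilon_0\sigma$, then*

$$\varphi_c(x)-\omega_c\le L(x,\hat\lambda)+K e(x)^2/\sigma, \tag{3.6}$$

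*where one can take $K=1/2$ if $q=2$.*

**Proof** Relation (3.3) follows from the definition of $R$, since $\sigma\langle\hat\lambda,u\rangle=\langle\hat\lambda,G(x)\rangle+s$.

In the vector $G(x)-\Psi(x)\in Q^\circ$, replace by zero the components with $\hat\lambda_i>0$. This changes the vector by $O(s)$ and puts it in $N$. Hence $e(x)\le\sigma\|u-\hat\lambda\|+Ks$, and Lemma 2.2(c) gives (3.4).

For (3.5), write $G(x)=\sigma u+(G(x)-\Psi(x))$ and use $\langle\lambda-\hat\lambda,\hat\lambda\rangle=0$ together with $\langle\lambda,G(x)-\Psi(x)\rangle\le0$.

Finally, $\pi_Q$ is nonexpansive and maps $\sigma\hat\lambda+N$ to $\sigma\hat\lambda$. So $\|u-\hat\lambda\|\le e(x)/\sigma\le\varepsilon_0$, and $s=0$. Now (3.6) follows from (3.2) and (3.3). □

We next use stationarity. For an admissible family, abbreviate

$$x=x_c,\qquad t=\|x_c\|+\sigma,\qquad \eta=\lambda_c-\hat\lambda .$$

By (2.4), $t^2=O(\sigma)$ and $u$ is bounded. Therefore $\eta$ is bounded, and $\|\eta\|\asymp\|u-\hat\lambda\|$. Expanding $\varphi_c'(x)=O(\sigma^2)$ at $0$ gives

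$$Hx+A^\top\eta+(G''(0)[x])^\top\eta=O(t^2). \tag{3.7}$$

**Lemma 3.2** *For every admissible family and all large $c$, there is $w_c\in W$ such that*

$$\kappa\sigma\|\eta\|^2\le\langle\eta,B(x)\rangle+Kt^3, \tag{3.8}$$

$$\eta=O(t^2/\sigma),\qquad x=\sigma w_c+O(t^2). \tag{3.9}$$

**Proof** By (3.4), $x=\sigma w_c+r$ with $w_c\in W$ and $r=O(\sigma\|\eta\|+s+t^2)$. We estimate $E=\langle\eta,G(x)-\sigma Aw_c\rangle$ in two ways.

Write $Aw_c=\hat\lambda+y$ with $y\in N$. Then $\langle\eta,y\rangle=\langle\lambda_c,y\rangle\le0$. Since $\lambda_c$ is a multiple of $\Psi(x)$, (2.1) gives $\langle\eta,G(x)-\Psi(x)\rangle=s$. Using (3.2), we obtain

$$E=\sigma\langle\eta,u-\hat\lambda\rangle+s-\sigma\langle\eta,y\rangle\ge\kappa\sigma\|\eta\|^2+s .$$

On the other hand, $A^\top\eta=O(t)$ by (3.7), so

$$E=\langle A^\top\eta,r\rangle+\langle\eta,B(x)\rangle+O(t^3)=\langle\eta,B(x)\rangle+O(t\sigma\|\eta\|+ts+t^3).$$

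We have $t\to0$, and $t\sigma\|\eta\|\le\varepsilon\sigma\|\eta\|^2+t^3/\varepsilon$ for every $\varepsilon>0$, because $\sigma\le t$. Comparing the two estimates yields

$$\kappa(\sigma\|\eta\|^2+s)\le\langle\eta,B(x)\rangle+Kt^3 .$$

This contains (3.8). It also gives $\sigma\|\eta\|^2=O(t^2\|\eta\|+t^4/\sigma)$, so $\eta=O(t^2/\sigma)$. Since $\eta$ is bounded, it gives $s=O(t^2)$ as well. Hence $r=O(t^2)$. □

The following lemma is the key step. It describes the directions along which convergence can be slower than $\sigma$.

**Lemma 3.3** *Let $\{x_c\}$ be admissible, and suppose that $t/\sigma\to+\infty$ and $x/t\to\xi$ along a sequence of values $c\to+\infty$. Then $\xi\in C\setminus\{0\}$, and along this sequence*

$$\langle Hx,\xi\rangle+\langle\eta,G''(0)[x,\xi]\rangle=O(t^2). \tag{3.10}$$

*If* (C1) *and* (C2) *hold, then moreover $\xi\in Z$, and for large $c$ in the sequence*

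$$\|\eta\|\asymp t^2/\sigma,\qquad \kappa\,t^3/\sigma^2\le-\langle Hw_c,\xi\rangle . \tag{3.11}$$

**Proof** Clearly $\|\xi\|=1$. By (3.9) and Lemma 2.2(b), $\operatorname{dist}(x,C)=O(\sigma+t^2)=o(t)$, so $\xi\in C$. In particular, $\langle\hat\lambda,A\xi\rangle=0$. If $(A\xi)_i\ne0$, then $i$ is an inequality index and $(A\xi)_i<0$, so eventually $G_i(x)<0$ and $(\lambda_c)_i=0$. Thus $\langle\eta,A\xi\rangle=0$ for large $c$, and multiplying (3.7) by $\xi$ gives (3.10).

Multiply (3.10) by $t/2$ and note that $\frac t2G''(0)[x,\xi]=B(x)+o(t^2)$. Together with (3.8), this gives

$$\kappa\sigma\|\eta\|^2+\tfrac t2\langle Hx,\xi\rangle\le o(t^2)\|\eta\|+O(t^3). \tag{3.12}$$

Dividing by $t^2$ shows that $\langle H\xi,\xi\rangle\le0$. Under (C1), therefore, $\xi\in Z$.

By (C2), some $\lambda\in\mathcal F$ has $2\langle\lambda-\hat\lambda,B(\xi)\rangle=\langle H(\lambda)\xi,\xi\rangle>0$. Since $A^\top(\lambda-\hat\lambda)=0$, we obtain from (3.5) that

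$$\kappa t^2\le\langle\lambda-\hat\lambda,G(x)\rangle\le K\sigma\|\eta\|+s .$$

If $s=0$, this says that $t^2=O(\sigma\|\eta\|)$. If $s\ne0$, then $\|u-\hat\lambda\|>\varepsilon_0$, and the same estimate follows from $t^2=O(\sigma)$. With (3.9), we get $\|\eta\|\asymp t^2/\sigma$.

The first term in (3.12) is now of exact order $t^4/\sigma$, while the right-hand side is $o(t^4/\sigma)$. By (3.9), the second term equals $\frac{t\sigma}2\langle Hw_c,\xi\rangle+o(t^4/\sigma)$. This proves (3.11). □

We can now prove the main result.

**Theorem 3.1** *Let $f$, $h$, $g$ have Lipschitz-continuous second derivatives near a feasible point $\bar x$ satisfying SOSC. Let $q>1$, and let (3.1) hold. For $\delta>0$ small enough, let $x_c$ be any global solution of (1.3), and define $\lambda_c$ by (1.4). Then the following hold as $c\to+\infty$, where $\sigma\asymp c^{-1/(q-1)}$.*

- *Type I: $\ \|x_c-\bar x\|\asymp c^{-1/(2q-1)}$ and $\|\lambda_c\|\asymp c^{1/(2q-1)}$.*
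- *Type II: $\ \|x_c-\bar x\|\asymp\sigma^{1/2}$ and $\|\lambda_c-\hat\lambda\|\asymp1$.*
- *Type III: $\ \|x_c-\bar x\|\asymp\sigma^{2/3}$ and $\|\lambda_c-\hat\lambda\|\asymp\sigma^{1/3}$.*
- *Type IV: $\ x_c-\bar x=O(\sigma)$ and $\lambda_c-\hat\lambda=O(\sigma)$. If $f'(\bar x)\ne0$, then $\|x_c-\bar x\|\asymp\sigma$.*
- *Type V: $\ x_c-\bar x=O(\sigma^{1/2})$. After a suitable cubic form in $x-\bar x$ is added to $f$, one has $\|x_c-\bar x\|\asymp\sigma^{1/2}$.*

*All the upper bounds, and all the assertions for types I and IV, hold for every admissible family.*

**Proof** *Type I.* Let $\{x_c\}$ be admissible, and write $x=x_c$. Since $x\to0$ and $\varphi_c'(x)\to0$,

$$\|f'(0)+A^\top\lambda_c\|\le K\|x\|\,\|\lambda_c\|+o(1).$$

The polyhedral cone $A^\top Q$ is closed and does not contain $-f'(0)$, so the left-hand side is bounded away from zero. Hence $\|x\|\,\|\lambda_c\|\ge\kappa$, and then $A^\top\lambda_c=O(\|x\|\,\|\lambda_c\|)$. By (2.1),

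$$\|\lambda_c\|\,\|\Psi(x)\|=\langle\lambda_c,G(x)\rangle=\langle A^\top\lambda_c,x\rangle+O(\|\lambda_c\|\,\|x\|^2)=O(\|\lambda_c\|\,\|x\|^2).$$

Thus $\Psi(x)=O(\|x\|^2)$, and

$$\kappa\le\|x\|\,\|\lambda_c\|=qc\|x\|\,\|\Psi(x)\|^{q-1}\le Kc\|x\|^{2q-1}.$$

The last expression is bounded by (2.3), and both assertions follow.

*Upper bounds for types II–V.* For types II and V they follow from (2.4).

For type IV, suppose that $t/\sigma$ is unbounded. Then Lemma 3.3 applies along some sequence, and (3.11) contradicts (C3). So $t=O(\sigma)$, and $\eta=O(\sigma)$ by (3.9). If $f'(0)\ne0$, then $u\to\hat\lambda\ne0$, and hence $\sigma\asymp\|\Psi(x)\|=O(\|x\|)$.

For type III, suppose that $t/\sigma^{2/3}\to+\infty$ along a sequence. Lemma 3.3 applies along a subsequence. By (2.5) and Lemma 2.2(b), $\langle Hw_c,\xi\rangle\ge\min_{w\in W_0}\langle Hw,\xi\rangle$, so (3.11) gives $t^3=O(\sigma^2)$, a contradiction. Thus $t=O(\sigma^{2/3})$, and $\eta=O(\sigma^{1/3})$ by (3.9).

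*Two value estimates.* From now on, $x_c$ is a global solution of (1.3). Fix $w\in W$ and a unit vector $\xi\in C$, and let $z=\sigma w+\tau\xi$. Then $Az\in\sigma\hat\lambda+N$ for $\tau\geq0$, so $e(z)=O(\|z\|^2)$. If $\sigma\le\tau\le\varepsilon\sigma^{1/2}$ with $\varepsilon$ small, (3.6) gives

$$\varphi_c(x_c)-\omega_c\le\varphi_c(z)-\omega_c\le\frac{\tau^2}2\langle H\xi,\xi\rangle+\sigma\tau\langle Hw,\xi\rangle+K\Big(\sigma^2+\tau^3+\frac{\tau^4}\sigma\Big). \tag{3.13}$$

For the opposite direction, use (3.9) and Lemma 2.2(b) to write $x_c=\sigma w_c^0+\zeta_c+O(t^2)$, with $w_c^0\in W_0$, $\zeta_c\in C$ and $\zeta_c=O(t)$. If (C1) holds, then (3.3) and $t^2=O(\sigma)$ yield

$$\varphi_c(x_c)-\omega_c\ge L(x_c,\hat\lambda)\ge\sigma\langle Hw_c^0,\zeta_c\rangle-K(\sigma^2+t^3)\ge-K\sigma t. \tag{3.14}$$

*Lower bounds for type II.* In (3.13), take $\xi$ with $\langle H\xi,\xi\rangle<0$ and $\tau=\varepsilon\sigma^{1/2}$. For small fixed $\varepsilon$ and large $c$, the right-hand side is at most $-\kappa\sigma$. By (3.3), $L(x_c,\hat\lambda)\le-\kappa\sigma$. Since $L(x_c,\hat\lambda)=\frac12\langle Hx_c,x_c\rangle+O(t^3)$, we get $\|x_c\|^2\asymp\sigma$. Moreover, every accumulation point $\xi'$ of $x_c/t$ has $\langle H\xi',\xi'\rangle<0$. By (3.10), $\eta$ cannot tend to zero along any sequence.

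*Lower bounds for type III.* Take $w\in W$ and a unit $\xi\in Z$ with $\langle Hw,\xi\rangle<0$, and let $\tau=\varepsilon\sigma^{2/3}$. The right-hand side of (3.13) becomes

$$\sigma^{5/3}\big(\varepsilon\langle Hw,\xi\rangle+K\varepsilon^4+o(1)\big),$$

which is at most $-\kappa\sigma^{5/3}$ for small fixed $\varepsilon$. Comparison with (3.14) gives $t\ge\kappa\sigma^{2/3}$. Hence $\|x_c\|\asymp\sigma^{2/3}$. Every sequence $c\to+\infty$ now has a subsequence along which (3.11) holds, so $\|\eta\|\asymp\sigma^{1/3}$.

*Type V.* Since (C2) fails, there is a unit $\xi\in C$ with $\langle H(\lambda)\xi,\xi\rangle\le0$ for all $\lambda\in\mathcal F$. By (C1), $\xi\in Z$, and so $\langle\lambda-\hat\lambda,B(\xi)\rangle\le0$ on $\mathcal F$. Lemma 2.2(a) provides $v$ and $\varepsilon>0$ with $Av+\varepsilon B(\xi)\in\hat\lambda+N$. For $z=(\varepsilon\sigma)^{1/2}\xi+\sigma v$, we have

$$G(z)=(\varepsilon\sigma)^{1/2}A\xi+\sigma(Av+\varepsilon B(\xi))+O(\sigma^{3/2}).$$

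Thus $e(z)=O(\sigma^{3/2})$. Also $L(z,\hat\lambda)=O(\sigma^{3/2})$, because $\xi\in Z$. By (3.6), $\varphi_c(z)-\omega_c\le K_1\sigma^{3/2}$ for some $K_1>0$.

Now replace $f(x)$ by $f(x)-b\langle\xi,x\rangle^3$, where $b\varepsilon^{3/2}>K_1$. The second-order data do not change, and the new penalty function satisfies $\varphi_c(z)-\omega_c\le-\kappa\sigma^{3/2}$ for large $c$. Applying (3.14) to the new problem gives $t\ge\kappa\sigma^{1/2}$. □

We can now say exactly which second-order data imply the classical estimate. We use a theorem of Eaves [8], which in our notation states that $\langle Hw,w\rangle$ is bounded below on the nonempty polyhedron $W$, with recession cone $C$, if and only if (C1) and (C3) hold.

**Corollary 3.1** *Let $q=2$, and fix arbitrary second-order data at a feasible point $\bar x$. The following are equivalent.*

(a) *For every problem with these data and with Lipschitz-continuous second derivatives, $\bar x$ is a strict local solution, and global solutions of (1.3) with small $\delta$ satisfy $x_c-\bar x=O(1/c)$.*

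(b) *The same holds with $o(c^{-2/3})$ in place of $O(1/c)$.*

(c) *$\mathcal M\ne\emptyset$, condition* (C2) *holds, and $\langle Hw,w\rangle$ is bounded below on $W$.*

*In that case, also $\lambda_c-\hat\lambda=O(1/c)$.*

**Proof** Since (C2) implies SOSC, (c) says that SOSC holds and the type is IV. By Theorem 3.1, this gives (a) and the dual estimate. Clearly (a) implies (b). If (b) holds, then SOSC holds by Remark 2.1, and Theorem 3.1 excludes types I, II, III and V. □

## 4 Refinements under additional assumptions

Numerical methods usually deliver only stationary points or local solutions of the subproblems. For equality constraints, the rates of Theorem 3.1 extend to such points, and the tests reduce to linear algebra. Type I needs no further discussion, as Theorem 3.1 already covers all admissible families.

**Theorem 4.1** *Under the assumptions of Theorem 3.1, let $\mathcal M\ne\emptyset$. Suppose that there are no active inequality constraints or, more generally, that $\hat\lambda$ is positive on all of them. Then $C=\ker A$, the equation $Aw=\hat\lambda$ has a solution $w$, and type V does not occur. The type is II if $H$ is not positive semidefinite on $\ker A$. Otherwise, it is IV if $Hw$ is orthogonal to $Z$, and III if it is not.*

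*Moreover, the primal estimates of Theorem 3.1 hold for every admissible family in types III and IV, and for every admissible family of local minimizers of $\varphi_c$ in type II.*

**Proof** Here $N=\{0\}$, so $C=\ker A$ and $W=w+\ker A$. For $\lambda\in\mathcal M$, we have $\langle\lambda-\hat\lambda,\hat\lambda\rangle=\langle A^\top(\lambda-\hat\lambda),w\rangle=0$. Thus $\mathcal F=\mathcal M$, and (C2) coincides with SOSC. Under (C1), relation (2.5) holds with equality, because $C$ is a subspace. So for $\xi\in Z$, the number $\langle Hw,\xi\rangle$ does not depend on $w\in W$. Since $Z=-Z$, the description of the types follows.

Only the lower bounds in types II and III remain to be proved. In type III, take $\xi\in Z$ with $\langle Hw,\xi\rangle\ne0$. Multiplying (3.7) by $\xi$ and using (3.9), we get

$$\sigma\langle Hw,\xi\rangle=O(t^2+t\|\eta\|)=O(t^3/\sigma).$$

Hence $t\ge\kappa\sigma^{2/3}$.

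In type II, take $\xi\in\ker A$ with $\langle H\xi,\xi\rangle<0$, and suppose that $t^2=o(\sigma)$ along a sequence. By (3.9), $\lambda_c\to\hat\lambda$ and $u\to\hat\lambda$. For large $c$, therefore, $\Psi=G$ near $x_c$, and $\varphi_c$ is twice differentiable there. As $G'(x_c)\xi=O(t)$,

$$\langle\varphi_c''(x_c)\xi,\xi\rangle=\Big\langle\frac{\partial^2L}{\partial x^2}(x_c,\lambda_c)\xi,\xi\Big\rangle+\frac1\sigma\big\langle\theta''(u)G'(x_c)\xi,\,G'(x_c)\xi\big\rangle\to\langle H\xi,\xi\rangle<0 .$$

This is impossible at local minimizers. □

For the quadratic penalty we can also describe the leading term of the error. Let $S=\{\lambda\in Q\mid A^\top\lambda=0\}$. If $\mathcal M\ne\emptyset$, let $T$ be the polyhedral cone spanned by $\mathcal F-\hat\lambda$.

**Theorem 4.2** *Under the assumptions of Theorem 3.1, let $q=2$ and $\sigma=1/(2c)$, and let $x_c$ be global solutions of (1.3). Put $\alpha=1/3,\ 1/2,\ 2/3,\ 1$ for types I, II, III, IV, respectively. Then every accumulation point of $(x_c-\bar x)/\sigma^\alpha$ is a global minimizer of*

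$$\begin{array}{lll}
\langle f'(0),\xi\rangle+\frac12\|\pi_S(B(\xi))\|^2 & \text{on }\{\xi\mid A\xi\in Q^\circ\} & \text{in type I},\\[3pt]
\frac12\max_{\lambda\in\mathcal M}\big(\langle H(\lambda)\xi,\xi\rangle-\|\lambda\|^2\big) & \text{on } C & \text{in type II},\\[3pt]
\min_{w\in W}\langle Hw,\xi\rangle+\frac12\|\pi_T(B(\xi))\|^2 & \text{on } Z & \text{in type III},\\[3pt]
\frac12\langle H\xi,\xi\rangle & \text{on } W & \text{in type IV}.
\end{array}$$

**Proof** Denote the listed function by $P$. Let $P_c$ be $\varphi_c/\sigma^{1/3}$, $\varphi_c/\sigma$, $(\varphi_c-\omega_c)/\sigma^{5/3}$ or $(\varphi_c-\omega_c)/\sigma^2$, respectively. Suppose that $x_c/\sigma^\alpha\to\bar\xi$ along a sequence. Then $\bar\xi$ belongs to the listed set. This follows from $\Psi(x_c)=O(\|x_c\|^2)$ in type I, from Lemma 3.3 in types II and III, and from (3.9) in type IV.

It suffices to prove that $\liminf P_c(x_c)\ge P(\bar\xi)$, and to find, for each $\xi$ in the listed set, points $z\to0$ with $\limsup P_c(z)\le P(\xi)$. We use the inequality

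$$\varphi_c(x)\ge L(x,\lambda)-\sigma\|\lambda\|^2/2\qquad\forall\,\lambda\in Q, \tag{4.1}$$

which follows from (2.1).

*Type I.* The lower estimate is (4.1) with $\lambda=\sigma^{-1/3}\pi_S(B(\bar\xi))$. For the upper one, let $\mu=\pi_S(B(\xi))$. Since $B(\xi)-\mu\in S^\circ=Q^\circ+\operatorname{im}A$, there is $v$ with $Av+B(\xi)-\mu\in Q^\circ$. The point $z=\sigma^{1/3}\xi+\sigma^{2/3}v$ has $\|\Psi(z)\|\le\sigma^{2/3}\|\mu\|+O(\sigma)$, as required.

*Type II.* The lower estimate is (4.1) with $\lambda\in\mathcal M$. For the upper one, let $\lambda$ attain the maximum defining $P(\xi)$. Its optimality conditions give $v$ such that $Av+B(\xi)-\lambda$ lies in $Q^\circ$ and is orthogonal to $\lambda$. For $z=\sigma^{1/2}\xi+\sigma v$, we obtain

$$\|\Psi(z)\|\le\sigma\|\lambda\|+o(\sigma),\qquad f(z)=\sigma\big(\tfrac12\langle H(\lambda)\xi,\xi\rangle-\|\lambda\|^2\big)+o(\sigma),$$

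where we used $\langle f'(0),v\rangle=-\langle\lambda,Av\rangle=\langle\lambda,B(\xi)\rangle-\|\lambda\|^2$.

*Type III.* By (3.14), $L(x_c,\hat\lambda)\ge\sigma^{5/3}(\min_{w\in W}\langle Hw,\bar\xi\rangle+o(1))$. Since $u\to\hat\lambda$, eventually $s=0$. For $\bar\mu=\pi_T(B(\bar\xi))$, inequality (3.5) then gives

$$\sigma\|\bar\mu\|\,\|u-\hat\lambda\|\ge\langle\bar\mu,G(x_c)\rangle=\sigma^{4/3}(\|\bar\mu\|^2+o(1)).$$

As $R(u)=\|u-\hat\lambda\|^2/2$, the lower estimate follows from (3.3).

For the upper estimate, let $\mu=\pi_T(B(\xi))$, and let $w$ minimize $\langle Hw,\xi\rangle$ on $W$. Such $w$ exists by (2.5) and Lemma 2.2(b). Since $B(\xi)-\mu\in T^\circ$, Lemma 2.2(a) gives $v$ and $\varepsilon>0$ with $Av+\varepsilon(B(\xi)-\mu)\in\hat\lambda+N$. Set $\beta=\sigma^{1/3}/\varepsilon$ and $z=\sigma^{2/3}\xi+\sigma((1-\beta)w+\beta v)$. Then

$$G(z)=\sigma^{2/3}A\xi+\sigma\big[(1-\beta)Aw+\beta\big(Av+\varepsilon(B(\xi)-\mu)\big)\big]+\sigma^{4/3}\mu+O(\sigma^{5/3}).$$

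For $\beta\le1$, the bracket lies in $\hat\lambda+N$. So $e(z)\le\sigma^{4/3}(\|\mu\|+o(1))$. Also $L(z,\hat\lambda)=\sigma^{5/3}(\langle Hw,\xi\rangle+o(1))$, and (3.6) gives the estimate.

*Type IV.* Use (3.3) for the lower estimate, and (3.6) with $z=\sigma\xi$ for the upper one. □

The exponents $1/2$, $2/3$ and $1$ also govern interior methods. Under MFCQ, Wright and Orban [16] showed that minimizers of the logarithmic barrier function have an error proportional to the barrier parameter, provided some multiplier is strictly complementary and second-order sufficiency holds for *every* multiplier. Under SOSC as defined here, two more rates are possible. In the next statement, inactive constraints are not discarded.

**Theorem 4.3** *Let $l=0$, and let $f$ and $g$ have Lipschitz-continuous second derivatives near a feasible point $\bar x$ with at least one active constraint. Assume MFCQ, SOSC, and the existence of a multiplier that is positive on all active constraints. For small $\delta>0$, let $x_\sigma$ be a global minimizer of $f(x)-\sigma\sum_{i=1}^m\log(-g_i(x))$ over the strictly feasible points with $\|x-\bar x\|\le\delta$.*

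*Then $\|x_\sigma-\bar x\|\asymp\sigma^\alpha$ as $\sigma\to0+$, where $\alpha\in\{1/2,\ 2/3,\ 1\}$. If all constraints are active, these values correspond to the tests for types II, III and IV in Theorem 4.1, with $\hat\lambda$ replaced by the maximizer of $\sum_i\log\lambda_i$ on $\mathcal M$, and with $w$ solving $(Aw)_i=-1/\hat\lambda_i$ for all $i$.*

**Proof** Suppose first that all constraints are active. By MFCQ, $\mathcal M$ is compact, so the maximizer $\hat\lambda$ exists. Its optimality conditions say that the vector $p$ with $p_i=-1/\hat\lambda_i$ lies in $\operatorname{im}A$. Put $\theta(u)=-\sum_i\log(-u_i)$, so that $\theta'(p)=\hat\lambda$. Up to a term independent of $x$, the barrier function is $f(x)+\sigma\theta(u)$ with $u=G(x)/\sigma$.

For feasible $x$ near $0$, Lemma 2.1 gives $f(x)\ge\gamma\|x\|^2$. Also,

$$f(x)=L(x,\hat\lambda)-\langle\hat\lambda,G(x)\rangle\ge\kappa\|G(x)\|-K\|x\|^2 .$$

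Together these yield $f(x)\ge\kappa(\|x\|^2+\|G(x)\|)$. Comparing $x_\sigma$ with the strictly feasible point $\sigma w$, we obtain

$$\kappa\|x_\sigma\|^2/\sigma+\kappa\|u\|+\theta(u)\le K .$$

Hence $\|x_\sigma\|^2=O(\sigma)$, and $u$ stays in a compact subset of the open negative orthant. This replaces (2.4).

On that compact set, (3.2) holds with $u-p$ in place of $u-\hat\lambda$ and with $R(u)=\theta(u)-\theta(p)-\langle\hat\lambda,u-p\rangle$. Set

$$s=0,\quad N=\{0\},\quad W=\{w\mid Aw=p\},\quad \mathcal F=\mathcal M,\quad e(x)=\|G(x)-\sigma p\|,\quad \omega_c=\sigma(\theta(p)-\langle\hat\lambda,p\rangle).$$

Then (3.3)–(3.6) hold with the same replacement. Here (3.5) is an equality, because $\mathcal M-\hat\lambda$ is orthogonal to $p$. Relation (3.7) holds with $\eta=\theta'(u)-\hat\lambda$. In Lemma 3.2 we now have simply $E=\sigma\langle\eta,u-p\rangle$, and in Lemma 3.3 we have $A\xi=0$. The rest of these proofs, and the arguments for types II–IV in Theorem 3.1, are unchanged.

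If some constraints are inactive, let $\chi(x)$ be the sum of $-\log(-g_i(x))$ over them. Replace these constraints by a new variable $x_0$, the constraint $-x_0\le0$, and the objective term $x_0\exp\chi(x)$. The new problem satisfies the same assumptions at $(\bar x,0)$, and all its constraints are active. Minimizing its barrier function over $x_0$ gives $x_0=\sigma\exp(-\chi(x))\asymp\sigma$ and returns the original barrier function, up to a constant. The originally active constraints have values of exact order $\sigma$, so $\|x_\sigma\|\ge\kappa\sigma$. Thus $x_\sigma$ converges at the same rate as the pair $(x_\sigma,x_0)$. □

## 5 Examples

In all examples, $\bar x=0$, $q=2$ and $\sigma=1/(2c)$. The first one exhibits types I–IV in a single family.

**Example 5.1** Let $n=l=2$, $m=0$,

$$f(x)=-x_1-bx_2+\tfrac a2x_2^2-dx_1x_2,\qquad h(x)=(x_1,\ x_2^2/2).$$

SOSC holds for all $a$, $b$, $d$, with $\lambda_0=0$ and $\lambda=(0,1)$. Stationary points of $\varphi_c$ are given by

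$$x_1=\sigma(1+dx_2),\qquad \frac{x_2^3}{2\sigma}+(a-\sigma d^2)x_2=b+\sigma d .$$

If $b\ne0$, the type is I, and $x_2\sim(2b\sigma)^{1/3}$. If $b=0$, then $\hat\lambda=(1,0)$, and the minimizers behave as follows.

- For $a<0$, the type is II, and $|x_2|\sim(2|a|\sigma)^{1/2}$.
- For $a=0$ and $d\ne0$, the type is III, and $x_2\sim(2d\sigma^2)^{1/3}$.
- For $a>0$, or for $a=d=0$, the type is IV, and $x_2=O(\sigma)$.

When $a=b=d=0$, the estimates (1.5) hold although $H$ vanishes on the critical cone. When $a<0$ and $b=0$, there is also an admissible family of saddle points with $x_2=O(\sigma)$. So local minimality cannot be dropped from the type II assertion of Theorem 4.1.

Type III also occurs under MFCQ. Take $l=0$, $f(x)=-2x_1-x_1x_2$ and $g(x)=(x_1+x_2^2,\ x_1-x_2^2)$. SOSC holds with the single, strictly complementary multiplier $(3/2,1/2)$. However, $\hat\lambda=(1,1)$, the set $Z$ is the $x_2$-axis, and $Hw$ is not orthogonal to it. The exponent is therefore $2/3$, both for the penalty and for the barrier.

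The next example shows that no finite list of exponents exists in type V, even for fixed second-order data.

**Example 5.2** Let $n=m=3$ and $l=0$. For integers $2\le a\le b\le2a$, set

$$f(x)=-2x_1-x_2+(x_3^b-x_2^a)^2,\qquad g(x)=(x_1,\ x_2,\ x_2-x_1+x_3^2).$$

The second-order data do not depend on $a$ and $b$. MFCQ holds, $C$ is the $x_3$-axis, and $\mathcal M=\{(2+\tau,\,1-\tau,\,\tau)\mid0\le\tau\le1\}$. SOSC holds with any $\tau>0$. We have $\hat\lambda=(2,1,0)$, $\mathcal F=\{\hat\lambda\}$ and $H=0$, so the type is V.

The linear terms of $f$, together with the penalties for the first two constraints, are minimized exactly at $x_1=2\sigma$, $x_2=\sigma$. The other two terms of $\varphi_c$ are nonnegative. For these $x_1$, $x_2$ and for $\sigma\le1$, they both vanish if and only if $x_3^b=\sigma^a$. Hence $\|x_c\|\asymp c^{-a/b}$, and $a/b$ ranges over all rational numbers in $[1/2,1]$.

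The smoothness assumption is needed even for equality constraints.

**Example 5.3** Let $n=l=1$, $m=0$, $f(x)=-|x|^{2+a}$ with $0<a<1$, and $h(x)=x^2$. The second-order data are of type IV, but $f''$ is only Hölder-continuous. Here $|x_c|=((2+a)/(4c))^{1/(2-a)}$, so every exponent in $(1/2,1)$ occurs.

Finally, it was asked in [12, Section 6] whether solutions of the quadratic penalty subproblem can fail to be locally unique under SMFCQ and SOSC. They can, even under LICQ. The example adapts a parametric quadratic program of Robinson [14], with the violation of an extra constraint serving as the parameter.

**Example 5.4** Let $n=3$, $l=1$, $m=2$,

$$f(x)=-x_3-x_1x_3+\tfrac12(x_1^2-x_2^2),\qquad h(x)=x_3,\qquad g(x)=(2x_2-x_1,\ -2x_2-x_1).$$

LICQ holds, the multiplier is $(1,0,0)$, and $C=\{\xi\mid\xi_1\ge2|\xi_2|,\ \xi_3=0\}$. On $C\setminus\{0\}$, we have $\langle H\xi,\xi\rangle=\xi_1^2-\xi_2^2>0$, so SOSC holds.

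Let $x$ be a stationary point of $\varphi_c$ with $\|x\|<1$ and $x_2=0$. Then

$$x_3=\sigma(1+x_1)>0,\qquad x_1=x_3+\frac2\sigma\max\{0,-x_1\}>0 .$$

Both inequalities hold strictly near $x$, so $\varphi_c$ is strictly concave in $x_2$ there, and $x$ is not a local minimizer. For large $c$, therefore, every global solution of (1.3) has $x_2\ne0$. Since $\varphi_c$ is even in $x_2$, there are at least two such solutions, both within $O(1/c)$ of $\bar x$.

## 6 Conclusions

For problems with Lipschitz-continuous second derivatives that satisfy SOSC, we have classified the convergence rates of the quadratic penalty method without using any constraint qualification. In types I–III, which together with type IV cover all equality-constrained problems, the second-order data fix the exact exponent as $1/3$, $1/2$ or $2/3$. Type IV is precisely the case in which these data guarantee the classical $O(1/c)$ estimate. In type V, the best exponent they guarantee is $1/2$.

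Several questions remain. For given data of type V, we do not know the full set of attainable exponents. We have not treated non-Euclidean norms in the penalty, or the case $q\ne2$ with $f'(\bar x)=0$; in both, the two-sided quadratic bounds (3.2) can fail. For semidefinite and other nonpolyhedral constraints, Lemma 2.2 is no longer available, and it would be interesting to know which exponents occur there.
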